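# Counting the Support Vectors of Kernelized Elastic Net Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonzero coefficients of kernelized elastic net regularization are characterized by a threshold that does not involve the ℓ² parameter. This paper asks how many of them there are. When the population problem has $k$ nondegenerate spikes in dimension $d$, the answer is governed by $\tau_m=m^{2/d}\lambda_2/\lambda_1$, where $m$ is the sample size. If $\tau_m\to0$, which includes the kernelized Lasso, the number of support vectors converges in law to $k$ plus a sum of $kd$ independent Bernoulli variables with explicit parameters. Their allocation among the spikes is determinantal. If $\tau_m\to\infty$, the number grows like an explicit multiple of $\tau_m^{d/(d+2)}$. We also find the limit law at the transition, and show that the same determinantal law describes the Lasso on generic fine grids.

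**Keywords:** Elastic net regularization, kernelized dictionary, kernelized Lasso, sparseness, determinantal law, Delaunay triangulation

## 1. Introduction and Motivation

A kernel predictor costs one kernel evaluation per support vector, that is, per sample point with a nonzero coefficient. For support vector machines on noisy data this number grows linearly with the sample size (Steinwart, 2003). The kernelized Lasso (Roth, 2004) reduces it through an ℓ¹ penalty on the coefficients. Feng et al. (2016a) added an ℓ² penalty for the sake of stability, and called the result kernelized elastic net regularization (KENReg).

We first fix the setting. Let $\mathcal X$ be a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from the model
$$Y=f^\star(X)+\xi,\qquad X\sim\rho_{\mathcal X},$$
where $f^\star$ is Lipschitz and the noise $\xi$ is bounded, centred and independent of $X$. The kernel $\mathcal K$ is $C^3$ on a neighbourhood of $\mathcal X\times\mathcal X$, and need not be symmetric or positive semidefinite. We write $\mathcal K_v=\mathcal K(\cdot,v)$, and $\nabla\mathcal K_v$ for its gradient in $v$. The inner product of $L^2_{\rho_{\mathcal X}}$ is $\langle\cdot,\cdot\rangle$, and its empirical version is $\langle\cdot,\cdot\rangle_m$.

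With $f_\alpha=\sum_i\alpha_i\mathcal K_{x_i}$, KENReg returns $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where
$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\ \|y-f_\alpha\|_m^2+\lambda_1\|\alpha\|_1+\lambda_2\|\alpha\|_2^2. \tag{1}$$
The parameters $\lambda_1>0$ and $\lambda_2\ge0$ may depend on $m$. The case $\lambda_2=0$ is the kernelized Lasso, for which any minimizer may be taken. The optimality condition is
$$\eta_{\mathbf z}(x_i)-\frac{2\lambda_2}{\lambda_1}\alpha_{\mathbf z,i}\in\partial|\alpha_{\mathbf z,i}|,\qquad \eta_{\mathbf z}(v):=\frac2{\lambda_1}\langle y-f_{\mathbf z},\mathcal K_v\rangle_m. \tag{2}$$

For $\lambda_2>0$, condition (2) says that $x_i$ is a support vector exactly when $|\eta_{\mathbf z}(x_i)|>1$. This is Theorem 1 of Feng et al. (2016a), who note that $\lambda_2$ is absent from the threshold. The criterion leaves a basic question open: *how many sample points pass it, and how much ℓ² regularization can be added before that number changes?*

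We answer this question with exact limit laws. As an illustration, let the regression function be a single atom of a translation-invariant kernel, and let $\lambda_{\max}$ be the value of $\lambda_1$ at which the population solution vanishes. The number of support vectors then converges in law to
$$1+\mathrm{Binomial}\big(d,\ 1-\lambda_1/\lambda_{\max}\big),$$
regardless of the shape of the kernel and the law of the noise. This holds as long as $\lambda_2=o(m^{-2/d})$. With any fixed $\lambda_2>0$, the number is of order $m^{2/(d+2)}$.

Section 2 describes the population problem, and Section 3 states the main results. Section 4 solves a geometric problem that produces the limit laws. Related studies are compared in Section 5, and Section 6 concludes. The appendices reduce KENReg to the geometric problem.

## 2. KENReg: Population Spikes and Their Geometry

### 2.1 Nondegenerate Spikes

The population version of the kernelized Lasso is
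$$\min_\mu\ \|f^\star-f_\mu\|^2+\lambda\|\mu\|_{TV},\qquad f_\mu=\int\mathcal K_v\,d\mu(v), \tag{3}$$
where $\mu$ ranges over signed measures on $\mathcal X$. Below, $\lambda\ge0$ is the limit of $\lambda_1$.

**Assumption 1** *There are distinct interior points $u_1,\dots,u_k$ of $\mathcal X$, signs $s_j$, masses $a_j>0$ and a function $g\in L^2_{\rho_{\mathcal X}}$ with the following properties.*

*(i) $f^\star=f^\circ+\frac\lambda2g$, where $f^\circ=\sum_js_ja_j\mathcal K_{u_j}$.*

*(ii) The certificate $\eta(v)=\langle g,\mathcal K_v\rangle$ satisfies $\eta(u_j)=s_j$, and $|\eta|<1$ elsewhere on $\mathcal X$. Each $Q_j=-\frac12s_j\nabla^2\eta(u_j)$ is positive definite.*

*(iii) The functions $\mathcal K_{u_j}$ and the components of the $\nabla\mathcal K_{u_j}$ are linearly independent in $L^2_{\rho_{\mathcal X}}$. If $\lambda=0$, then $g$ lies in their span $V$.*

*(iv) Near each $u_j$, the marginal $\rho_{\mathcal X}$ has a continuous positive density $p$.*

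For $\lambda>0$, conditions (i)–(iii) are the usual nondegeneracy conditions for (3), as in Chizat (2022). For $\lambda=0$, the regression function is itself a finite kernel expansion, and they form the nondegenerate source condition of Duval and Peyré (2015).

For $\omega=(a'_j,u'_j)_{j\le k}$, put $f^\omega=\sum_js_ja'_j\mathcal K_{u'_j}$ and $\Phi_\lambda(\omega)=\|f^\star-f^\omega\|^2+\lambda\sum_ja'_j$. Under Assumption 1 we have $\nabla\eta(u_j)=0$, and $\omega^\circ=(a_j,u_j)_j$ is a critical point of $\Phi_\lambda$. The Hessian there is the positive definite form
$$(\dot a,\dot u)\mapsto 2\Big\|\sum_js_j\big(\dot a_j\mathcal K_{u_j}+a_j\dot u_j^\top\nabla\mathcal K_{u_j}\big)\Big\|^2+2\lambda\sum_ja_j\dot u_j^\top Q_j\dot u_j. \tag{4}$$

When there is no boundary, the assumption is generic.

**Proposition 2** *Let $\mathcal X=\mathbb T^d$, let $\rho_{\mathcal X}$ have a continuous positive density, and let $\lambda>0$. Suppose that the functions $v\mapsto\langle g,\mathcal K_v\rangle$ are dense in $C^2$, as they are for a convolution kernel with no vanishing Fourier coefficient. Then Assumption 1 holds, with some $k\ge0$, for an open dense set of $f^\star\in C^1$.*

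**Proof** A linear relation in (iii) would give a nonzero continuous functional on $C^2$ that vanishes on a dense set. So (iii) always holds. By (4) and the implicit function theorem, the critical point moves continuously with $f^\star$. The certificate then moves continuously in $C^2$, with value $s_j$ and zero gradient at the moved spikes. Thus (ii) persists, which proves openness.

For density, let $\mu$ solve (3) and put $g=\frac2\lambda(f^\star-f_\mu)$. By optimality, its certificate is bounded by one in absolute value and equals $\pm1$ on the supports of $\mu_\pm$. Choose a finitely supported $\mu'$, with $\mu'_\pm$ carried by these supports, such that $f_{\mu'}$ is close to $f_\mu$ in $C^1$.

The $C^2$ functions satisfying (ii) for $\mu'$ form a nonempty relatively open subset of a closed affine subspace of finite codimension. Every dense linear subspace meets such a set, so it contains the certificate of some $g_1\in C^1$. For small $\delta>0$, the function $f_{\mu'}+\frac\lambda2((1-\delta)g+\delta g_1)$ satisfies Assumption 1 and is close to $f^\star$. ■

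From now on $k\ge1$. We fix disjoint closed balls $U_j\subset\mathcal X$ centred at $u_j$, on which (iv) applies, $s_j\eta\ge\frac12$ and $-s_j\nabla^2\eta\succeq Q_j$.

### 2.2 The Limit Laws

Put $R_j=(a_jQ_j)^{-1/2}$. Project the $kd$ components of the vectors $s_ja_jR_j\nabla\mathcal K_{u_j}$ onto the orthogonal complement of $\mathrm{span}\{\mathcal K_{u_1},\dots,\mathcal K_{u_k}\}$. Let $G$ be the Gram matrix of these projections, which is positive definite by (iii). Define
$$M=G(G+\lambda I)^{-1},\qquad \beta_j=a_j\,p(u_j)^{2/d}(\det Q_j)^{-1/d}.$$

With $T=\mathrm{diag}(t_1I_d,\dots,t_kI_d)$, define $\pi$ on $\{0,\dots,d\}^k$ by
$$\sum_{\boldsymbol\ell}\pi(\boldsymbol\ell)\,t_1^{\ell_1}\cdots t_k^{\ell_k}=\det(I-M+MT). \tag{5}$$
This is the law of the block counts of the determinantal process with kernel $M$ (Hough et al., 2006). Taking $T=tI$ shows that under $\pi$ the total $\sum_j\ell_j$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $M$.

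The transition requires one more family of laws. Let $r_1<r_2<\cdots$ be the squared norms of the points of a unit-intensity Poisson process in $\mathbb R^d$. For $\gamma>0$, let $h$ solve $\sum_i(h-r_i)_+=2\gamma$, and let $N_\gamma=\#\{i:r_i<h\}$. For $0\le\ell\le d$ and $n>\ell$, put
$$q_{\ell,\gamma}(n)=\frac{\ell!}{(d\gamma)^\ell}\Big(1-\frac\ell n\Big)\,\mathbb E\big[e_\ell(r_1,\dots,r_n)\,\mathbf 1\{N_\gamma=n\}\big], \tag{6}$$
where $e_\ell$ is the elementary symmetric polynomial. Put $q_{\ell,\gamma}(n)=0$ for $n\le\ell$. We show in Section 4 that each $q_{\ell,\gamma}$ is a probability distribution.

## 3. Sparseness of Kernelized Elastic Net Regularization

Let $N$ be the number of support vectors, $N_j$ the number in $U_j$, and $\mathbf N=(N_1,\dots,N_k)$. Let $\omega_d$ be the volume of the unit ball. We consider parameters satisfying
$$\lambda_1\to\lambda,\qquad \lambda_1m^{\min(1/2,\,2/d)}\to\infty,\qquad \lambda_2=o\big(m\lambda_1^{2+d/2}\big). \tag{7}$$
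When $\lambda>0$, the last two conditions say only that $\lambda_2=o(m)$.

**Theorem 3** *Suppose that Assumption 1 and (7) hold, and that $\tau_m=m^{2/d}\lambda_2/\lambda_1\to\tau\in[0,\infty]$. Then $\|f_{\mathbf z}-f^\circ\|_\infty\to0$ in probability. With probability tending to one, every support vector lies in some $U_j$ and has sign $s_j$. Moreover:*

*(a) If $\tau=0$, then $\mathbb P(\mathbf N=\mathbf 1+\boldsymbol\ell)\to\pi(\boldsymbol\ell)$. In particular, $N-k$ converges in law to a sum of $kd$ independent Bernoulli variables whose means are the eigenvalues of $G(G+\lambda I)^{-1}$.*

*(b) If $0<\tau<\infty$, then*
$$\mathbb P(\mathbf N=\mathbf n)\to\sum_{\boldsymbol\ell}\pi(\boldsymbol\ell)\prod_{j=1}^kq_{\ell_j,\,\beta_j\tau}(n_j).$$

*(c) If $\tau=\infty$, then in probability*
$$\frac{N_j}{\tau_m^{d/(d+2)}}\to\omega_d^{2/(d+2)}\big((d+2)\beta_j\big)^{d/(d+2)}.$$

The example of the introduction is a special case.

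**Corollary 4** *Let $\rho_{\mathcal X}$ be uniform on $\mathbb T^d$, let $\mathcal K(x,v)=\phi(x-v)$, and let $f^\star=\phi$. Suppose that the Fourier coefficients of $\phi$ at zero and at the $d$ coordinate vectors are nonzero. Put $\lambda_{\max}=2\|\phi\|^2$. If $\lambda_1=\lambda\in(0,\lambda_{\max})$ and $\lambda_2=o(m^{-2/d})$, then $N$ converges in law to $1+\mathrm{Binomial}(d,1-\lambda/\lambda_{\max})$.*

**Proof** Take $k=1$, $u_1=0$, $s_1=1$, $g=\phi/\|\phi\|^2$ and $a_1=1-\lambda/\lambda_{\max}$. Then $\eta(v)=\|\phi\|^{-2}\sum_{n\in\mathbb Z^d}|\hat\phi(n)|^2\cos(2\pi n\cdot v)$, so $|\eta(v)|<1$ for $v\neq0$. The partial derivatives of $\phi$ are orthogonal to $\phi$, and their Gram matrix $H$ is positive definite. Hence Assumption 1 holds with $Q_1=H/\lambda_{\max}$. This gives $G=a_1\lambda_{\max}I$ and $M=a_1I$. ■

The law $\pi$ also appears when nothing is random.

**Theorem 5** *Let Assumption 1 hold with $\lambda>0$. For an integer $L$, minimize $\|f^\star-f_\alpha\|^2+\lambda\|\alpha\|_1$ over expansions centred on $\mathcal X\cap L^{-1}\mathbb Z^d$. Let $\mathbf N(L)$ list the numbers of nonzero coefficients in $U_1,\dots,U_k$. Suppose that $1$ and the $kd$ coordinates of the spikes are rationally independent, and that every Delaunay cell of each lattice $Q_j^{1/2}\mathbb Z^d$ is a simplex. Then $\{L:\mathbf N(L)=\mathbf 1+\boldsymbol\ell\}$ has natural density $\pi(\boldsymbol\ell)$.*

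Theorems 3 and 5 are proved in Appendix B. We add some remarks.

- When $\lambda>0$ and $\tau=0$, every pattern with $1\le N_j\le d+1$ keeps a positive probability, so the sparseness stays random in the limit. Distinct spikes compete for support vectors: by (5), their covariance under the limit law is $-\|M_{ij}\|_F^2$, where $M_{ij}$ is the corresponding block.
- When $\lambda=0$, the estimator is consistent and $M=I$. Below the transition it then uses exactly $k(d+1)$ support vectors, with probability tending to one.
- The stability bound in Theorem 3 of Feng et al. (2016a) tends to zero only if $\lambda_2\to\infty$. Within the range (7), this falls under (c), where the ℓ² term determines the order of the number of support vectors.

Table 1: The number of support vectors under Assumption 1 and (7)

| | $\lambda_2\ll\lambda_1m^{-2/d}$ | $\lambda_2\sim\tau\lambda_1m^{-2/d}$ | $\lambda_2\gg\lambda_1m^{-2/d}$ |
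|---|---|---|---|
| $\lambda>0$ | $k$ plus a Bernoulli sum | determinantal mixture of the laws (6) | $\asymp m^{2/(d+2)}\lambda_2^{d/(d+2)}$ |
| $\lambda=0$ | $k(d+1)$ | independent counts with laws $q_{d,\beta_j\tau}$ | $\asymp m^{2/(d+2)}(\lambda_2/\lambda_1)^{d/(d+2)}$ |

## 4. The Local Problem

### 4.1 Clusters and Their Positions

After magnification near a spike, the dictionary looks like an infinite point set and the certificate looks like a paraboloid. Call $\Pi\subset\mathbb R^d$ *admissible* if it is locally finite, its convex hull is $\mathbb R^d$, and for every $c$ the points of $\Pi$ nearest to $c$ are affinely independent. A stationary Poisson process is almost surely admissible, and so are the lattices of Theorem 5.

**Definition 6** *Let $\gamma\ge0$. A $\gamma$-cluster in $\Pi$ consists of a probability vector $w$ on $\Pi$, a centre $c\in\mathbb R^d$ and a number $h$, such that*
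$$h-|v-c|^2\le2\gamma w_v\quad\text{for all }v\in\Pi,\qquad\text{with equality if }w_v>0. \tag{8}$$
*Its barycentre is $b=\sum_vw_vv$, and its size is the cardinality of the support of $w$. It is strict if the inequality is strict whenever $w_v=0$. Its position is $x=c$ if $\gamma>0$, and $x=(b+c)/2$ if $\gamma=0$.*

Let $\Pi_1,\dots,\Pi_k$ be admissible, and let $\gamma_1,\dots,\gamma_k$ be all zero or all positive. In this section $M$ is either $I$ or any symmetric matrix with $0\prec M\prec I$. In the latter case we put $A=M(I-M)^{-1}$. The *local problem at* $\theta\in\mathbb R^{kd}$ asks for a $\gamma_j$-cluster in each $\Pi_j$ such that the stacked centres and barycentres satisfy
$$(I-M)c+Mb=\theta. \tag{9}$$

For a finite set $S$ with mean $\bar v$, let $\Sigma_S=\sum_{v\in S}(v-\bar v)(v-\bar v)^\top$, and let $J_S$ be the orthogonal projection onto the range of $\Sigma_S$.

**Lemma 7** *Every $x\in\mathbb R^d$ is the position of exactly one $\gamma$-cluster in an admissible set, and this cluster is strict for almost every $x$. On the set of positions with a given support $S$, the vectors $c$ and $b$ are affine in $x$, with linear parts*
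$$(C,B)=(I,\ \Sigma_S/\gamma)\ \text{ if }\gamma>0,\qquad (C,B)=(2I-2J_S,\ 2J_S)\ \text{ if }\gamma=0.$$
*For almost every $\theta$, the local problem has exactly one solution, and its clusters are strict.*

**Proof** Let $F(b)$ be the minimum of $\sum_v(w_v|v|^2+\gamma w_v^2)$ over probability vectors with barycentre $b$. The minimum is attained, because a bound on second moments gives tightness and convergence of barycentres along a subsequence. The function $F$ is finite, convex and nonnegative.

Condition (8) is the optimality condition for minimizing $\sum_v(w_v|v-c|^2+\gamma w_v^2)$ over all probability vectors. Hence $(c,b)$ belongs to a cluster if and only if $2c\in\partial F(b)$. The pair $(c,b)$ determines the cluster. For $\gamma>0$ we have $2\gamma w_v=(h-|v-c|^2)_+$, so each $c$ already gives exactly one cluster. For $\gamma=0$, the vector $w$ is carried by the affinely independent points nearest to $c$, so $b$ determines it.

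If $M\prec I$, then (9) reads $c+Ab=(I+A)\theta$. This says that $b$ minimizes the strongly convex function $\sum_jF_j(b_j)+b^\top Ab-2b^\top(I+A)\theta$. So there is exactly one solution for every $\theta$. The case $k=1$, $M=\frac12I$ shows that each $x$ is the position of exactly one $0$-cluster. If $M=I$, then $b=\theta$ and $2c_j\in\partial F_j(\theta_j)$. The solution is unique wherever all $F_j$ are differentiable, which is almost everywhere.

Now fix the support $S$. For $\gamma>0$, averaging (8) over $S$ gives
$$\frac{h-|v-c|^2}{2\gamma}=\frac1{|S|}+\frac1{2\gamma}\Big(\frac1{|S|}\sum_{v'\in S}|v'-c|^2-|v-c|^2\Big).$$
This is affine in $c$, with gradient $(v-\bar v)/\gamma$. For $v\in S$ it equals $w_v$, which yields $B=\Sigma_S/\gamma$. If the cluster is not strict, the expression vanishes for some $v\notin S$. Here $v\neq\bar v$, since $|\bar v-c|^2<h$. So $c$ lies in a hyperplane determined by $S$ and $v$.

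For $\gamma=0$, the point $b$ lies in the affine hull of $S$, and $c$ lies in the flat of points equidistant from $S$. These flats are orthogonal complements through the circumcentre $o$ of $S$. Thus $b=o+2J_S(x-o)$ and $c=o+2(I-J_S)(x-o)$. If the cluster is not strict, $c$ is equidistant from a larger affinely independent set. This again confines $x$ to a hyperplane.

There are countably many such hyperplanes, so almost every position is strict. The left side of (9) is affine on each of countably many pieces of the space of positions. It therefore maps null sets to null sets, which proves the last claim. ■

### 4.2 The Law of the Cluster Sizes

Let $\Pi=(\Pi_1,\dots,\Pi_k)$ now be random and almost surely admissible. Call it *stationary* if $\Pi-\theta:=(\Pi_j-\theta_j)_j$ has the law of $\Pi$ for every $\theta\in\mathbb R^{kd}$. The local problem at $\theta$ for $\Pi$ is a translate of the local problem at $0$ for $\Pi-\theta$. By Lemma 7 and Fubini's theorem, the problem at $0$ therefore has, almost surely, a unique solution, and it is strict.

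Let $\mathbf N^*$ be the vector of sizes of that solution. Let $\mathbf N^0$ be the vector of sizes of the clusters at position $0$, and collect their linear parts in block-diagonal matrices $C$ and $B$. Note that $\mathbf N^0$, $C$ and $B$ do not depend on $M$.

**Lemma 8** *If $\Pi$ is stationary, then*
$$\mathbb P(\mathbf N^*=\mathbf n)=\mathbb E\big[\,|\det((I-M)C+MB)|\ \mathbf 1\{\mathbf N^0=\mathbf n\}\big].$$

**Proof** Let $D(\Pi)$ be the variable under the expectation. Let $\Psi_\Pi(x)$ be the left side of (9) for the clusters at positions $x\in\mathbb R^{kd}$, so that $\Psi_\Pi(x)=x+\Psi_{\Pi-x}(0)$. Almost every $\theta$ has exactly one preimage under $\Psi_\Pi$. Changing variables on each affine piece gives
$$\int_{[0,1]^{kd}}\mathbf 1\{\mathbf N^*(\Pi-\theta)=\mathbf n\}\,d\theta=\int_{\mathbb R^{kd}}\mathbf 1\{x+\Psi_{\Pi-x}(0)\in[0,1]^{kd}\}\,D(\Pi-x)\,dx.$$
Take expectations. By stationarity the left side becomes $\mathbb P(\mathbf N^*=\mathbf n)$, and on the right $\Pi-x$ may be replaced by $\Pi$. The indicator then integrates to one in $x$. ■

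**Proposition 9** *Let $\pi$ be defined from $M$ by (5).*

*(a) If $\Pi$ is stationary and all $\gamma_j=0$, then $\mathbb P(\mathbf N^*=\mathbf 1+\boldsymbol\ell)=\pi(\boldsymbol\ell)$.*

*(b) If the $\Pi_j$ are independent Poisson processes with intensities $\kappa_j$, and all $\gamma_j>0$, then*
$$\mathbb P(\mathbf N^*=\mathbf n)=\sum_{\boldsymbol\ell}\pi(\boldsymbol\ell)\prod_jq_{\ell_j,\,\gamma_j\kappa_j^{2/d}}(n_j).$$
*Moreover, each $q_{\ell,\gamma}$ has total mass one.*

**Proof** (a) Here $B=2J$ and $C=2(I-J)$, where the $j$th block of the projection $J$ has rank $N^0_j-1$. If $M=I$, the determinant in Lemma 8 vanishes unless all these ranks equal $d$, which proves the claim in that case.

Let $M\prec I$. Let $W$ be a block-diagonal matrix whose columns form an orthonormal basis of the range of $J$. Since $\det(I-J+AJ)=\det(W^\top AW)$, Lemma 8 gives
$$\mathbb P(\mathbf N^*=\mathbf 1+\boldsymbol\ell)=\frac{\Gamma_{\boldsymbol\ell}(A)}{\det(I+A)},\qquad \Gamma_{\boldsymbol\ell}(A)=2^{kd}\,\mathbb E\big[\det(W^\top AW)\,\mathbf 1\{\mathbf N^0=\mathbf 1+\boldsymbol\ell\}\big].$$
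These probabilities sum to one for *every* positive definite $A$. Replacing $A$ by $T^{1/2}AT^{1/2}$, with all $t_j>0$, multiplies $\Gamma_{\boldsymbol\ell}(A)$ by $\prod_jt_j^{\ell_j}$. Hence
$$\sum_{\boldsymbol\ell}\Gamma_{\boldsymbol\ell}(A)\prod_jt_j^{\ell_j}=\det(I+AT).$$
Dividing by $\det(I+A)$ gives the right side of (5).

(b) Here $C=I$. By isotropy and independence, we may write $B=O\,\mathrm{diag}(\chi)\,O^\top$ in law, jointly with $\mathbf N^0$. The blocks of $O$ are independent Haar orthogonal matrices, independent of $(\chi,\mathbf N^0)$.

For $\Lambda\subset\{1,\dots,kd\}$, let $\Delta_\Lambda$ be the determinant whose columns are taken from $O^\top MO$ on $\Lambda$ and from $I-O^\top MO$ elsewhere. If $M\prec I$, it is a principal minor of $O^\top AO$ divided by $\det(I+A)$. So $\Delta_\Lambda\ge0$, and by continuity this also holds for $M=I$. Multilinearity gives
$$\det(I-M+MB)=\sum_\Lambda\Delta_\Lambda\prod_{i\in\Lambda}\chi_i\ \ge 0.$$

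Say that $\Lambda$ has type $\boldsymbol\ell$ if it has $\ell_j$ elements in block $j$. Since $O$ commutes with $T$, the $\Delta_\Lambda$ of type $\boldsymbol\ell$ sum to $\pi(\boldsymbol\ell)$. They have equal expectations, because Haar measure is invariant under permutations of coordinates. Lemma 8 therefore yields
$$\mathbb P(\mathbf N^*=\mathbf n)=\sum_{\boldsymbol\ell}\pi(\boldsymbol\ell)\prod_j\binom d{\ell_j}^{-1}\mathbb E\big[e_{\ell_j}(B_j)\,\mathbf 1\{N_j^0=n_j\}\big], \tag{10}$$
where $e_\ell$ of a matrix is applied to its eigenvalues.

It remains to identify the factors. Dilating $\Pi_j$ to unit intensity replaces $\gamma_j$ by $\gamma=\gamma_j\kappa_j^{2/d}$, and leaves $B_j$ and $N_j^0$ unchanged. The support $S$ then consists of the $N_\gamma$ points nearest the origin. Condition on the radii, and suppose $N_\gamma=n$. Let $Z$ have these $n$ points as rows, and put $P=I-\mathbf 1\mathbf 1^\top/n$, so that $\Sigma_S=Z^\top PZ$. The Cauchy–Binet formula gives
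$$e_\ell(\Sigma_S)=\sum_{|\Lambda|=|\Lambda'|=\ell}\det P_{\Lambda\Lambda'}\,\det(ZZ^\top)_{\Lambda'\Lambda}.$$
The directions of the points are independent and uniform. Reflecting one point through the origin shows that each term with $\Lambda\ne\Lambda'$ has mean zero. For the other terms,
$$\det P_{\Lambda\Lambda}=1-\frac\ell n,\qquad \mathbb E\det(ZZ^\top)_{\Lambda\Lambda}=\prod_{i=0}^{\ell-1}\Big(1-\frac id\Big)\prod_{i\in\Lambda}r_i,$$
the latter by Gram–Schmidt. Thus the factor in (10) equals (6).

Finally take $k=1$ and $M=sI$ with $0<s<1$. Summing (10) over $n$ gives $1=\sum_\ell\binom d\ell s^\ell(1-s)^{d-\ell}\sum_nq_{\ell,\gamma}(n)$. The Bernstein polynomials are linearly independent and sum to one, so each inner sum equals one. ■

### 4.3 Comments on the Analysis

Three difficulties separate Proposition 9 from Theorem 3. First, neighbouring atoms become collinear as $m$ grows, so the incoherence conditions used to study Lasso supports are unavailable. We instead expand the objective around the best fit with freely moving spikes. Second, the size of a support is a discontinuous function of the coefficients. Strictness of the limiting clusters is what allows us to pass to the limit. Third, the same points serve as data and as dictionary. For $d\le2$, sampling error moves the fitted spikes by at least the order of the spacing of the dictionary. A rounding argument shows that the dictionary is still asymptotically Poisson when viewed from these data-dependent locations.

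## 5. Comparisons with Related Studies

For kernelized dictionaries, Shi et al. (2011) gave confidence bounds on the sparseness of the kernelized Lasso. Shi et al. (2019) bounded the number of nonzero coefficients under ℓ^q penalties with $q<1$, and Feng et al. (2016b) studied sparse recovery by KENReg under a fixed design. For the Lasso with well-conditioned Gaussian designs, the fraction of selected variables concentrates (Celentano et al., 2023). To our knowledge, neither a limit law nor a threshold for $\lambda_2$ was known for a kernelized dictionary. The closest results come from other areas.

- Duval and Peyré (2015, 2017) studied the Lasso on fine one-dimensional grids. They showed that a nondegenerate spike is represented by at most two adjacent grid points, and described the support at low noise and weak regularization. Theorems 3 and 5 hold in every dimension and give the exact frequency of each pattern of cluster sizes.
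- Poon and Peyré (2019) computed the degrees of freedom of the gridless Lasso, which are smaller than the number $k(d+1)$ of fitted parameters. The mean $k+\operatorname{tr}M$ of the law in Theorem 3(a) is the population form of this quantity. This agrees with the identity between degrees of freedom and expected support size (Zou et al., 2007). Our result gives the whole distribution, and shows that each eigenvalue in the trace is a probability.
- A truncated paraboloid and the exponent $1/(d+2)$ also occur in quadratically regularized optimal transport (Garriz-Molina et al., 2024). Theorem 3(c) rests on the same balance of terms. Parts (a) and (b) concern the scale at which the individual sample points matter.

Several ingredients of Section 4 are classical. For $\gamma=0$, the function $F$ is Rajan's (1994) variational description of the Delaunay triangulation, and the pieces in Lemma 7 form the mixed complex of Edelsbrunner (1999). For one spike and scalar $M$, Proposition 9(a) amounts to a volume identity for dual Delaunay and Voronoi cells used by Edelsbrunner and Nikitenko (2020). Lemma 8 adapts the change of variables for stationary random shifts (Geman and Horowitz, 1975).

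## 6. Conclusion

We determined the asymptotic number of support vectors of KENReg around nondegenerate spikes. Below the scale $\lambda_2=\lambda_1m^{-2/d}$, it has the same determinantal limit law as for the kernelized Lasso. At that scale the law changes, and above it the number diverges at an explicit rate. The results do not cover spikes on the boundary of $\mathcal X$. They also leave open the case where $\lambda_1\to0$ and $f^\star$ is not a finite kernel expansion.

## Appendix A. Reduction to the Local Problem

This appendix is deterministic. Let Assumption 1 hold, and consider a sequence of problems (1) indexed by $m$. We allow $\langle\cdot,\cdot\rangle_m$ to come from any compactly supported probability measure on $\mathcal X\times\mathbb R$, and the dictionary to be any finite set of points $x_i$.

Suppose that $\lambda_1\to\lambda$. Let $\epsilon>0$ and $\nu\ge1$ depend on $m$, with $\epsilon^2=o(\lambda_1)$, and put $\sigma=\lambda_2/(\lambda_1\epsilon^2)$. We make three hypotheses.

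**(H1)** The input marginal of the $m$th measure converges weakly to $\rho_{\mathcal X}$.

**(H2)** There are $\hat a_j\to a_j$ and $\hat u_j\to u_j$ such that, with $\hat f=\sum_js_j\hat a_j\mathcal K_{\hat u_j}$ and $\hat\eta(v)=\frac2{\lambda_1}\langle y-\hat f,\mathcal K_v\rangle_m$,
$$\hat\eta(\hat u_j)=s_j,\qquad\nabla\hat\eta(\hat u_j)=0,\qquad\hat\eta\to\eta\ \text{ in }C^2(\mathcal X).$$

**(H3)** Let $\Pi^m_j=\{\epsilon^{-1}R_j^{-1}(x_i-\hat u_j):x_i\in U_j\}$. One of the following holds.

- *Discrete case:* $\nu=1$, $\sigma\to\tau<\infty$, and the counting measure of each $\Pi_j^m$ converges vaguely to that of an admissible set $\Pi_j$.
- *Continuous case:* $\sigma=\nu\to\infty$, and the counting measure of each $\Pi_j^m$, divided by $\nu$, converges vaguely to $\kappa_j>0$ times Lebesgue measure.

**Proposition 10** *Under (H1)–(H3), $f_{\mathbf z}\to f^\circ$ uniformly, and eventually every support vector lies in some $U_j$ and has sign $s_j$.*

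*In the discrete case, suppose that the local problem at $0$ with $\gamma_j=a_j^2\tau$ has a unique solution, and that it is strict. Then eventually $\mathbf N=\mathbf N^*$.*

*In the continuous case, $N_j/\nu\to(\kappa_j\omega_d)^{2/(d+2)}((d+2)a_j^2)^{d/(d+2)}$.*

The proof uses the following consequence of (H3).

**(S)** For each $R>0$ and all large $m$, the set $\Pi^m_j$ contains disjoint groups of at least $\nu$ points each, inside a ball independent of $m$, with this property: whenever one point is chosen from the convex hull of each group, the convex hull of the chosen points contains $B(0,R)$.

To verify (S), note that if the hull of a finite set contains $B(0,R+r)$, then after each point is moved by at most $r$ the hull still contains $B(0,R)$. In the discrete case, use singletons converging to finitely many points of $\Pi_j$ whose hull contains $B(0,R+1)$. In the continuous case, use the points in balls of volume $2/\kappa_j$ around the vertices of a large regular simplex.

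### Step 1: Bounding the Objective

Expand the square in (1) around $\hat f$. Up to an additive constant, the objective divided by $\lambda_1$ equals
$$\mathcal W(\alpha)=\lambda_1^{-1}\|f_\alpha-\hat f\|_m^2+\sum_i\big(|\alpha_i|-\alpha_i\hat\eta(x_i)\big)+\sigma\epsilon^2\|\alpha\|_2^2.$$
By (H2), for large $m$ we have $1-s_j\hat\eta(x)\asymp|x-\hat u_j|^2$ on $U_j$, and $|\hat\eta|\le1$ on $\mathcal X$. So every term of $\mathcal W$ is nonnegative.

By (S), some mixture of the uniform distributions on the groups has barycentre zero. Its entries are at most $1/\nu$. For each $j$, use $s_j\hat a_j$ times this mixture as coefficients. Taylor's formula gives $\|f_\alpha-\hat f\|_\infty=O(\epsilon^2)$ for this choice. Since $\sigma=O(\nu)$, we obtain
$$\mathcal W(\alpha_{\mathbf z})=O\big(\epsilon^4/\lambda_1+\epsilon^2+\sigma\epsilon^2/\nu\big)=O(\epsilon^2). \tag{11}$$

### Step 2: Locating the Support

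Put $e=f_{\mathbf z}-\hat f$. By (11), $\|e\|_m=O(\sqrt{\lambda_1}\,\epsilon)=o(\lambda_1)$. Since
$$\eta_{\mathbf z}(v)=\hat\eta(v)-\frac2{\lambda_1}\langle e,\mathcal K_v\rangle_m, \tag{12}$$
we have $\eta_{\mathbf z}\to\eta$ in $C^2$. By (2), eventually every support vector lies in some $U_j$ and has sign $s_j$.

Write $\alpha_{\mathbf z,i}=s_ja_jw_v$, where $v\in\Pi_j^m$ corresponds to $x_i$. Put $\bar w_j=\sum_{v\in\Pi_j^m}w_v$ and $b_j=\sum_{v\in\Pi_j^m}w_vv$. The second term of $\mathcal W$, together with (11), gives $\sum_vw_v|v|^2=O(1)$. Hence, uniformly on $\mathcal X$,
$$e=\sum_js_j(a_j\bar w_j-\hat a_j)\mathcal K_{\hat u_j}+\epsilon\sum_js_ja_j\,b_j^\top R_j\nabla\mathcal K_{\hat u_j}+O(\epsilon^2). \tag{13}$$
By (H1) and Assumption 1(iii), the Gram matrix of the $\mathcal K_{\hat u_j}$ and $\nabla\mathcal K_{\hat u_j}$ in $\langle\cdot,\cdot\rangle_m$ has an invertible limit. Therefore
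$$|a_j\bar w_j-\hat a_j|+\epsilon|b_j|=O(\sqrt{\lambda_1}\,\epsilon). \tag{14}$$
In particular, $\bar w_j\to1$ and $f_{\mathbf z}\to f^\circ$ uniformly.

### Step 3: Rescaling the Certificate

On the rescaled copy of $U_j$, define
$$\zeta_j(v)=a_j\epsilon^{-2}\big(s_j\eta_{\mathbf z}(\hat u_j+\epsilon R_jv)-1\big).$$
Its Hessian tends to $-2I$ locally uniformly, and is eventually at most $-\frac12I$ on the whole domain. Condition (2) gives
$$\zeta_j(v)\le2a_j^2\sigma w_v\quad\text{for }v\in\Pi^m_j,\qquad\text{with equality if }w_v>0. \tag{15}$$

We claim that the affine function $l(v)=\zeta_j(0)+\nabla\zeta_j(0)^\top v$ has bounded coefficients. It differs from $\zeta_j$ by $O(1)$ on bounded sets. Since $\bar w_j\to1$ and $\sum_vw_v|v|^2=O(1)$, some support point $v_0$ lies in a fixed ball $B(0,R)$. By (15), $l(v_0)$ is bounded below.

Now apply (S) with radius $R+1$. Each group contains a point with $w_v\le\bar w_j/\nu$, and (15) bounds $l$ above at that point. Hence $l$ is bounded above on $B(0,R+1)$, which contains $B(v_0,1)$. Together with the lower bound at $v_0$, this proves the claim.

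By strong concavity, the set $\{\zeta_j\ge0\}$ stays in a fixed ball, and so does the support. Moreover, every subsequence has a further subsequence along which each $b_j$ converges, to a limit again denoted $b_j$, and
$$\zeta_j(v)\to h_j-|v-c_j|^2\quad\text{locally in }C^1.$$
It suffices to prove the remaining conclusions along such subsequences.

### Step 4: Identifying the Limit

We first show that $(I-M)c+Mb=0$. If $\lambda=0$, then $M=I$, and $b=0$ by (14).

Let $\lambda>0$. By (13) and (14), along a further subsequence $e/\epsilon$ converges uniformly to a function
$$\bar e\in\sum_js_ja_j\,b_j^\top R_j\nabla\mathcal K_{u_j}+\mathrm{span}\{\mathcal K_{u_1},\dots,\mathcal K_{u_k}\}.$$
From (12) and (H2),
$$\epsilon\,\zeta_j(0)=-\frac2{\lambda_1}\langle e/\epsilon,\ s_ja_j\mathcal K_{\hat u_j}\rangle_m,\qquad \nabla\zeta_j(0)=-\frac2{\lambda_1}\langle e/\epsilon,\ s_ja_jR_j\nabla\mathcal K_{\hat u_j}\rangle_m.$$
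Since $\zeta_j(0)$ is bounded, the first identity shows that $\bar e$ is orthogonal to every $\mathcal K_{u_j}$. The second then gives $2c=-\frac2\lambda Gb$. This is equivalent to $(I-M)c+Mb=0$.

In the discrete case, take a large ball that contains the supports and the set $\{|v-c_j|^2\le h_j\}$, and whose boundary avoids $\Pi_j$. Inside it, the points of $\Pi_j^m$ eventually correspond bijectively to those of $\Pi_j$ and converge to them. Along a further subsequence their weights converge to a probability vector.

By (15), the limit is an $a_j^2\tau$-cluster with centre $c_j$ and barycentre $b_j$. These clusters form the unique solution of the local problem. By strictness, each point has either a positive limiting weight or a negative limiting value of $\zeta_j$. It is eventually a support vector in the first case, and by (15) it is eventually not one in the second. Thus $\mathbf N=\mathbf N^*$ eventually.

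In the continuous case, (15) gives $w_v=\zeta_j(v)_+/(2a_j^2\nu)$. Summing over $v$ and using (H3),
$$2a_j^2=\kappa_j\int(h_j-|v|^2)_+\,dv=\frac{2\kappa_j\omega_d}{d+2}\,h_j^{1+d/2}.$$
In particular $h_j>0$. The set $\{\zeta_j>0\}$ lies between the balls about $c_j$ of radii $\sqrt{h_j}\pm o(1)$. So $N_j/\nu\to\kappa_j\omega_dh_j^{d/2}$, which is the stated constant. This proves Proposition 10. ■

## Appendix B. Proofs of the Main Results

Under the hypotheses of Theorem 3, put
$$\nu=\begin{cases}1,&\tau<\infty,\\ \tau_m^{d/(d+2)},&\tau=\infty,\end{cases}\qquad \epsilon=(\nu/m)^{1/d},\qquad\kappa_j=p(u_j)\det R_j.$$
Then $\sigma=\tau_m$ in the first case and $\sigma=\nu$ in the second. Condition (7) gives $\epsilon^2=o(\lambda_1)$, and we have $a_j^2\kappa_j^{2/d}=\beta_j$. Hypothesis (H1) is the law of large numbers. We verify (H2) in probability and (H3) in law.

We use the following standard fact. For a bounded class of functions that is uniformly Lipschitz in a bounded Euclidean parameter, empirical means converge uniformly at rate $O_P(m^{-1/2})$ (van der Vaart, 1998, Example 19.7).

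### Step 1: Fitting Freely Moving Spikes

Let $\hat\Phi(\omega)=\|y-f^\omega\|_m^2+\lambda_1\sum_ja'_j$. Its mean is $\Phi_{\lambda_1}$ plus a constant. By (4) and uniform convergence of the Hessians, there is a fixed closed ball $\Omega$ about $\omega^\circ$ on which $\Phi_{\lambda_1}$ is uniformly strongly convex, and so is $\hat\Phi$ with probability tending to one.

Let $\bar\omega=(\bar a_j,\bar u_j)_j$ and $\hat\omega=(\hat a_j,\hat u_j)_j$ be their respective minimizers on $\Omega$. Comparing gradients gives
$$\bar\omega-\omega^\circ=O(|\lambda_1-\lambda|),\qquad\hat\omega-\bar\omega=O_P(m^{-1/2}).$$
With probability tending to one, $\hat\omega$ is interior. The equation $\nabla\hat\Phi(\hat\omega)=0$ then says that $\hat\eta(\hat u_j)=s_j$ and $\nabla\hat\eta(\hat u_j)=0$. If $\lambda>0$, uniform convergence of empirical means gives $\hat\eta\to\eta$ in $C^2$, in probability.

If $\lambda=0$, then $y_i=f^\circ(x_i)+\xi_i$. The noise contributes $O_P(\lambda_1^{-1}m^{-1/2})=o_P(1)$ to $\hat\eta$ in $C^2$. Also $\hat\omega-\omega^\circ=O_P(\lambda_1)$. By Taylor's formula, $\frac2{\lambda_1}(f^\circ-\hat f)=g_m+o_P(1)$ uniformly, where $g_m\in V$ is bounded in probability. Hence $\hat\eta(v)=\langle g_m,\mathcal K_v\rangle+o_P(1)$ in $C^2$. The conditions at the $\hat u_j$ show that the inner product of $g_m-g$ with each generator of $V$ tends to zero in probability. Since $g\in V$, it follows that $g_m\to g$. This proves (H2).

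### Step 2: Decoupling the Dictionary from the Spikes

We show that the $\Pi_j^m$ converge jointly in law to independent Poisson processes of intensities $\kappa_j$ if $\nu=1$. We also show that the continuous case of (H3) holds in probability if $\nu\to\infty$. For both statements, $\hat u_j$ may be replaced by any $\tilde u_j=\hat u_j+o_P(\epsilon)$. We split the sequence into two parts.

If $\epsilon\ge m^{-1/3}$, take the deterministic points $\tilde u_j=\bar u_j$. The two statements are then the Poisson limit theorem and the law of large numbers for independent points with a continuous density.

If $\epsilon<m^{-1/3}$, tile each $U_j$ by cubes of side $\delta=\epsilon\log^2m$. Call a cube *near* if it meets $B(\bar u_j,m^{-1/4})$. Let $\tilde x_i$ be the centre of the cube containing $x_i$ if that cube is near, and let $\tilde x_i=x_i$ otherwise. Let $\tilde\omega=(\tilde a_j,\tilde u_j)_j$ minimize over $\Omega$ the version of $\hat\Phi$ built from the data $(\tilde x_i,f^\star(\tilde x_i)+\xi_i)$.

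A fraction $O_P(m^{-d/4})$ of the points has moved, each by $O(\delta)$. Since $f^\star$ is Lipschitz and $\mathcal K$ is $C^3$, the gradient of the objective changes by $O_P(m^{-d/4}\delta)=o_P(\epsilon)$, uniformly on $\Omega$. Strong convexity gives $\tilde\omega-\hat\omega=o_P(\epsilon)$.

Condition on all pairs $(\tilde x_i,\xi_i)$. This fixes $\tilde\omega$ and the number of points in each near cube. The points in these cubes remain independent, each with density proportional to $p$ on its cube. There are at most $m$ near cubes, and $m\delta^d\ge\log^2m$. By Chernoff's bound and a union bound, the near cubes at spike $j$ all contain $(1+o_P(1))\,m\,p(u_j)\delta^d$ points, uniformly.

Fix a bounded window for the rescaled points. With probability tending to one, it corresponds to a region around $\tilde u_j$ that is covered by near cubes. Conditionally, each point falls in this region independently, with probability $O((\epsilon/\delta)^d)\to0$. The total intensity in rescaled coordinates is $(1+o_P(1))\nu\kappa_j$, uniformly on the window. Different spikes involve disjoint sets of points. The Poisson limit theorem now applies if $\nu=1$, and Chebyshev's inequality applies if $\nu\to\infty$.

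### Step 3: Deriving the Limit Laws

**Proof of Theorem 3** By Skorokhod's representation theorem, we may realize the point patterns and the errors in (H1) and (H2) on one probability space, so that they converge almost surely. Draw each sample from its conditional law given these quantities. Then (H1)–(H3) hold almost surely, and Proposition 10 applies. It gives the first two assertions and part (c).

If $\tau<\infty$, the limit $\Pi$ is stationary. By Section 4.2, its local problem at $0$ almost surely has a unique solution, which is strict. Hence $\mathbf N$ converges in law to $\mathbf N^*$. Proposition 9, with $\gamma_j\kappa_j^{2/d}=\beta_j\tau$, gives (a) and (b). ■

**Proof of Theorem 5** Let $L$ be uniform on $\{1,\dots,m\}$. Then $L\to\infty$ in probability. By Weyl's equidistribution theorem, $(Lu_j\bmod 1)_j$ converges in law to a uniform point $\vartheta$ of $\mathbb T^{kd}$. Realize both convergences almost surely.

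Use the population inner product, with $y=f^\star$, $\hat f=f^\circ$, $\epsilon=1/L$, $\nu=1$ and $\sigma=0$. Then (H1)–(H3) hold with $\Pi_j=R_j^{-1}(\mathbb Z^d-\vartheta_j)$, and this family is admissible and stationary. Propositions 10 and 9(a) give $\mathbb P(\mathbf N(L)=\mathbf 1+\boldsymbol\ell)\to\pi(\boldsymbol\ell)$, which is the asserted density. ■
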